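# A Short Convergence Proof for Asynchronous Distributionally Robust Optimization with Non-Convex Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

ASPIRE-EASE, due to Jiao, Yang and Song, is a single-loop asynchronous algorithm for distributionally robust optimization (DRO) with non-convex objectives. Its $\mathcal O(\varepsilon^{-6})$ iteration complexity was derived by a long potential-function argument, which leaves three questions: 1) whether the potential function is needed; 2) whether the assumed bounds on the movement of the master are needed; 3) whether the constants can be made independent of $\varepsilon$. We give a proof from two short lemmas. The main observation is that the increments of each dual variable, taken before projection and indexed by its own updates, obey a scalar contraction. The proof needs no potential function. Furthermore, it allows arbitrary dual step-sizes, and it dispenses with the movement assumption when the primal step-size constant is at least half the delay bound. Finally, it yields $\mathcal O(\varepsilon^{-6})$ with a constant independent of $\varepsilon$.

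## 1 Introduction

Training data are often held by many devices whose data distributions and response times differ. Consider $N$ workers with continuously differentiable, possibly non-convex losses $f_1,\dots,f_N$. A model that serves all of them can be sought through the DRO problem

$$
\min_{z,\{w_j\}}\ \max_{\mathbf p\in\mathcal U}\ \sum\nolimits_j p_jf_j(w_j)\qquad\text{s.t.}\quad w_j=z,\quad j=1,\dots,N, \tag{1}
$$

where $\mathcal U$ is a set of probability vectors. Jiao, Yang and Song [1] introduced ASPIRE-EASE for this problem and extended it to further uncertainty sets in [2]. The main theorem of [1] bounds the number of iterations needed to reach an $\varepsilon$-stationary point by a constant multiple of

$$
\max\left\{\Big(\frac{4M\sigma_1^2}{\rho_1^2}+\frac{4N\sigma_2^2}{\rho_2^2}\Big)^3\frac1{\varepsilon^6},\ \ \Big(\frac d{\varepsilon^2}+(T_1+\tau)^{1/3}\Big)^3\right\}. \tag{2}
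$$

Here $d$ abbreviates a product of constants, and the other symbols are defined below.

The proof in [1] adapts the potential function of Xu et al. [3] and runs to about a hundred numbered displays. It raises three questions. First, can one work with the Lagrangian itself? Second, must one assume that the master moves by at least a fixed amount in every iteration? Finally, the $d$ produced by that proof grows as $\varepsilon\to0$. Can it be kept bounded?

We answer these questions by using the fact that the Lagrangian is affine in the dual variables. Over the iterations $n,\dots,2n-1$, the dual steps undo at most a fixed fraction of the primal descent, up to an error $\mathcal O(n^{1/3})$. Since the Lagrangian is bounded, the total descent is $\mathcal O(n^{1/3})$, and some iterate is nearly stationary.

**Contributions.**

**1.** We give a short, self-contained proof of the bound (2), for the same algorithm, step-size formulas and stationarity gap as in [1].

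**2.** We remove the restrictions on the dual step-sizes. The movement assumption is also removed once the step-size constant $\gamma$ satisfies $\gamma\ge\tau/2$. Under that assumption, every $\gamma>0$ is covered.

**3.** We make the dependence of $d$ on $\varepsilon$ explicit, and obtain $\mathcal O(\varepsilon^{-6})$ with a constant that does not involve $\varepsilon$.

## 2 Preliminaries

### 2.1 Analyses of Descent-Ascent Methods

The analyses closest to ours are of two kinds. 1) Potential-function arguments add correction terms to the objective [3, 4], or combine it with its maximum over the dual variable, as in the recent framework of Li et al. [5]. 2) Tracking arguments [6, 7] establish the smoothness of that maximum and bound the distance from the dual iterate to the maximizer. Tapia-Riera et al. [8] recently shortened this route for strongly concave problems. All of these works treat synchronous updates. Our proof uses neither correction terms nor the inner maximizer.

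We borrow three ideas. Comparing two successive dual updates comes from [3, 4] and is also used in [1]. Summing a contraction and absorbing the result into the descent is the pattern of [6, 7, 8], and is a form of the small-gain argument used in [9]. Bounding the error of a stale gradient by nearby increments is classical [10, Section 7.5].

We write $\mathcal P$ for the Euclidean projection onto the closed convex set in which a variable lives. It is nonexpansive, and

$$
\langle v-\mathcal P(v),\,v'-\mathcal P(v)\rangle\le0\quad\text{for every }v'\text{ in the set.} \tag{3}
$$

### 2.2 Cutting Plane Formulation

In [1], the set $\mathcal U$ is replaced by finitely many of its points $(\bar p+a_{l,j})_{j=1}^N$, where $\bar p$ is a nominal weight and the $a_l\in\mathbf A^t$ are called cutting planes. With an epigraph variable $h$ and a penalty $\kappa_1>0$, the augmented Lagrangian is

$$
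L_p=h+\sum_l\lambda_l\Big(\sum_j(\bar p+a_{l,j})f_j(w_j)-h\Big)+\sum_j\phi_j^\top(z-w_j)+\frac{\kappa_1}2\sum_j\|z-w_j\|^2. \tag{4}
$$

The feasible set is given by

$$
w_j,z\in[-\alpha_1,\alpha_1]^p,\qquad h\in[0,\alpha_2],\qquad\lambda_l\in[0,\alpha_3],\qquad\phi_j\in[-\alpha_4,\alpha_4]^p .
$$

Thus $|\lambda_l|\le\sigma_1:=\alpha_3$ and $\|\phi_j\|\le\sigma_2:=\sqrt p\,\alpha_4$.

Write $x=(\{w_j\},z,h)$, $y=(\{\lambda_l\},\{\phi_j\})$ and $u=(x,y)$. A *primal block* $b$ is one of $w_1,\dots,w_N,z,h$. A *dual block* $\mu$ is one of the $\lambda_l$ or $\phi_j$. Since $L_p$ is affine in $y$, the gradient $g_\mu(x):=\nabla_\mu L_p(x,y)$ depends only on $x$.

## 3 ASPIRE-EASE

We recall the algorithm of [1], with exact gradients as in its convergence theorem. The initial point is feasible, and *step $t$* takes $u^t$ to $u^{t+1}$. In this step a set $\mathbf Q^{t+1}$ of at least $S$ workers is active, and the other workers keep their $w_j$ and $\phi_j$. Each worker is active at least once in any $\tau$ consecutive steps. Hence the last iterate $u^{\tilde t_j}$ seen by worker $j$ satisfies $t-\tau<\tilde t_j\le t$.

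**1)** Each active worker takes a step with its stale gradient:

$$
w_j^{t+1}=\mathcal P\big(w_j^t-\eta_{w_j}^{\tilde t_j}\nabla_{w_j}L_p(u^{\tilde t_j})\big).
$$

**2)** The master computes

$$
\begin{aligned}
z^{t+1}&=\mathcal P\big(z^t-\eta_z^t\nabla_zL_p(\{w_j^{t+1}\},z^t,h^t,y^t)\big),\\
h^{t+1}&=\mathcal P\big(h^t-\eta_h^t\nabla_hL_p(\{w_j^{t+1}\},z^{t+1},h^t,y^t)\big).
\end{aligned}
$$

**3)** Every $\lambda_l$, and $\phi_j$ for each active worker, takes a regularized ascent step:

$$
\mu^{t+1}=\mathcal P\big(\mu^t+\rho_\mu\,(g_\mu(x^{t+1})-c_\mu^t\mu^t)\big). \tag{5}
$$

Here $(\rho_\mu,c_\mu^t)$ equals $(\rho_1,c_1^t)$ for $\lambda_l$ and $(\rho_2,c_2^t)$ for $\phi_j$.

The primal step-sizes are $\eta_b^t=\eta^t$, except that $\eta_{w_j}^t=\underline\eta$ for $t\ge T_1$. Both values are given in Theorem 1.

The active set method EASE adds and deletes cutting planes only in steps $t<T_1$. We use nothing else about it, and we write $m=|\mathbf A^{T_1}|$ for the final number of planes.

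## 4 Convergence Analysis

The following definitions, assumptions and settings are those of [1].

**Definition 1** (Stationarity gap). The vector $\nabla G^t$ has the blocks

$$
(\nabla G^t)_b=\frac{b^t-\mathcal P\big(b^t-\eta_b^t\nabla_bL_p(u^t)\big)}{\eta_b^t},\qquad
(\nabla G^t)_\mu=\frac{\mu^t-\mathcal P\big(\mu^t+\rho_\mu g_\mu(x^t)\big)}{\rho_\mu}.
$$

**Definition 2** ($\varepsilon$-stationary point). The iterate $u^t$ is $\varepsilon$-stationary if $\|\nabla G^t\|\le\varepsilon$. The first such $t$ is denoted by $T(\varepsilon)$, with $T(\varepsilon)=\infty$ if there is none.

**Assumption 1** (Smoothness). On the feasible set, the gradient of $L_p$ with respect to each block is $L$-Lipschitz in $u$.

Since $g_{\phi_j}=z-w_j$, this forces $L^2\ge2$.

**Assumption 2** (Boundedness). There are constants $\vartheta,k_1>0$ such that, for $t<T(\varepsilon)$,

$$
\|z^{t+1}-z^t\|^2+|h^{t+1}-h^t|^2+\sum\nolimits_l|\lambda_l^{t+1}-\lambda_l^t|^2\ge\vartheta,
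$$

and each of $\|z^t-z^{t-k}\|^2$, $|h^t-h^{t-k}|^2$ and $\sum_l|\lambda_l^t-\lambda_l^{t-k}|^2$ is at most $\tau k_1\vartheta$ for $1\le k\le\tau$.

**Setting 1** (Number of cutting planes). $|\mathbf A^t|\le M$ for all $t$.

**Setting 2** (Regularization). For $i=1,2$, let $c_i^t=\rho_i^{-1}(t+1)^{-1/6}$. Fix floors $\underline c_1,\underline c_2>0$ with $M\underline c_1^2+N\underline c_2^2\le\varepsilon^2/4$, and put $\underline c=\min\{\underline c_1,\underline c_2\}$. The *floor condition* at step $t$ is that $c_i^t\ge\underline c_i$ for $i=1,2$.

The floor condition is imposed throughout in [1]. It can hold for only finitely many steps, so we specify the steps at which it is needed.

**Theorem 1** (Iteration complexity). *Adopt Assumption 1 and Settings 1 and 2. Let $\rho_1,\rho_2,\gamma>0$ and*

$$
\eta^t=\frac2{L+\rho_1|\mathbf A^t|L^2+\rho_2NL^2+8\gamma L^2\Big(\frac{|\mathbf A^t|}{\rho_1(c_1^t)^2}+\frac N{\rho_2(c_2^t)^2}\Big)}.
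$$

*Let $\underline\eta$ be the same expression with $M,\underline c_1,\underline c_2$ in place of $|\mathbf A^t|,c_1^t,c_2^t$. Suppose that at least one of the following holds:*

*(a) $2\gamma L^2(m\rho_1+N\rho_2)\ge K:=m\rho_1L^2+(\tau+1)N\rho_2$, which is true whenever $\gamma\ge\tau/2$;*

*(b) Assumption 2.*

*Then there is a constant $C_*$ with the following property. Let $n$ be the ceiling of (2) with $d=C_*\varepsilon/\underline c$. If the floor condition holds for $t<\min\{2n,T(\varepsilon)\}$, then*

$$
T(\varepsilon)<2n .
$$

*The constant $C_*$ is independent of $\varepsilon$, the floors, $T_1$, $S$, the initial point and the order in which workers arrive. It involves $\vartheta$ only when (a) fails.*

The floor condition can be guaranteed in advance.

**Corollary 1.** *Adopt Assumption 1, Settings 1 and 2 and the step-sizes above, with $\gamma\ge\tau/2$. For every sufficiently large constant $\nu$, the floors $\underline c_1=\underline c_2=\varepsilon/\nu$ give $T(\varepsilon)=\mathcal O(\varepsilon^{-6})$ for $0<\varepsilon\le1$, with an implied constant independent of $\varepsilon$.*

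Both results are proved in Appendix A. Theorem 1 contains Theorem 1 of [1], and Appendix B compares the parameters and constants of the two statements.

The argument differs from that of [1] in two respects. First, it estimates sums over a window of steps, so no quantity has to decrease at each step. Second, it compares each dual update with the previous update *of the same block*. The proof of Lemma 2 in [1] uses the optimality condition for $\phi_j$ in two consecutive steps, which is available only if worker $j$ is active in both.

## 5 Conclusion

The iteration complexity of ASPIRE-EASE follows from one contraction for the dual increments and one telescoping sum of the Lagrangian. The argument also explains the primal step-size. Around step $n$, the dual ascent is at most of order $n^{1/3}$ times the squared primal movement, and $1/\eta^t$ is chosen to outweigh this factor. As in [1], the guarantee concerns the Lagrangian with the final set of cutting planes. Stochastic gradients and cutting planes that keep changing are left for future work.

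# Appendix

## A Proof of Theorem 1

The letter $C$ denotes positive constants that may change from line to line. They depend only on $N,M,p,\tau,L,\gamma,\rho_1,\rho_2,\alpha_1,\dots,\alpha_4$ and a bound for $|L_p|$ and $\|\nabla L_p\|$ on the feasible set. Such a bound exists uniformly in the cutting planes, because the feasible set is compact and $\mathcal U$ is bounded.

Fix an integer $n\ge T_1+\tau$ such that the floor condition holds for $t<2n$, and let $I=\{n,\dots,2n-1\}$. The cutting planes are fixed from step $n-\tau$ on, and every worker update in $I$ uses the step-size $\underline\eta$. For $t\in I$, the step-size formulas and $\underline c\le c_1^0=1/\rho_1$ give

$$
4\gamma L^2(m\rho_1+N\rho_2)\,n^{1/3}\ \le\ \frac1{\eta^t}\ \le\ \frac1{\eta_b^t}\ \le\ \frac1{\underline\eta}\ \le\ \frac C{\underline c^2}. \tag{A.1}
$$

Write $\Delta u^t=u^{t+1}-u^t$, and similarly for $x$, $y$ and single blocks. Define

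$$
X^2=\sum_{t\in I}\|\Delta x^t\|^2,\qquad D_t=\sum_{s=t-\tau}^{t+\tau}\|\Delta u^s\|,\qquad D^2=\sum_{t\in I}D_t^2 .
$$

A gradient used in step $s$ is evaluated either at an iterate with index in $(s-\tau,s]$ or at a point whose blocks come from $u^s$ and $u^{s+1}$. Hence, for $t\in I$,

$$
\text{every gradient used in a step }s\in[t,t+\tau)\text{ is evaluated within distance }D_t\text{ of }u^t. \tag{A.2}
$$

**Lemma 1** (Dual ascent). *Let $R=\sum_{t\in I}\big[L_p(x^{t+1},y^{t+1})-L_p(x^{t+1},y^t)\big]$. Then*

$$
R\le n^{1/3}\big(\tfrac32KX^2+C\big)\qquad\text{and}\qquad D^2\le Cn^{1/3}(X^2+1).
$$

***Proof of Lemma 1.*** Fix a dual block $\mu$ and write $\rho=\rho_\mu$. Let $t_0<\dots<t_r$ be the steps in $I$ that update it, and let $\mu_0,\dots,\mu_{r+1}$ be its successive values. Put $g_k=g_\mu(x^{t_k+1})$ and $\theta_k=(t_k+1)^{-1/6}$. Then (5) reads

$$
\mu_{k+1}=\mathcal P(v_k),\qquad v_k:=(1-\theta_k)\mu_k+\rho g_k .
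$$

Set $v_{-1}=\mu_0$, so that also $\mu_0=\mathcal P(v_{-1})$, and let $\delta_k=\|v_k-v_{k-1}\|$. Then $\delta_0\le C$, and $\|\mu_{k+1}-\mu_k\|\le\delta_k$ by nonexpansiveness.

First we bound the variation of $g_k$:

$$
\sum_{k=1}^r\|g_k-g_{k-1}\|^2\le\ell^2X^2,\qquad\text{where }\ell^2=L^2\text{ for }\lambda_l\text{ and }\ell^2=\tau+1\text{ for }\phi_j .
$$

For $\lambda_l$, which is updated at every step, this is Assumption 1. For $\phi_j$ it follows from the Cauchy–Schwarz inequality, because $g_k-g_{k-1}=\sum_{t_{k-1}<t\le t_k}\Delta z^t-\Delta w_j^{t_k}$ has at most $\tau+1$ terms. The sum of $\rho\ell^2$ over all dual blocks is $K$.

Next we bound the vector $\delta=(\delta_0,\dots,\delta_r)$. For $k\ge1$,

$$
v_k-v_{k-1}=(1-\theta_k)(\mu_k-\mu_{k-1})+\rho(g_k-g_{k-1})+(\theta_{k-1}-\theta_k)\mu_{k-1}.
$$

Since $(2n)^{-1/6}\le\theta_k\le1$, we obtain the contraction

$$
\delta_k\le\big(1-(2n)^{-1/6}\big)\delta_{k-1}+\rho\|g_k-g_{k-1}\|+C(\theta_{k-1}-\theta_k).
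$$

The numbers $\theta_{k-1}-\theta_k$ are nonnegative and sum to at most $1$. The triangle inequality in $\mathbb R^{r+1}$ therefore gives $\|\delta\|\le(1-(2n)^{-1/6})\|\delta\|+\rho\ell X+C$. Rearranging, and using Young's inequality with $2^{1/3}<3/2$,

$$
\frac{\|\delta\|^2}\rho\le\frac{(2n)^{1/3}(\rho\ell X+C)^2}\rho\le n^{1/3}\big(\tfrac32\rho\ell^2X^2+C\big). \tag{A.3}
$$

As $L_p$ is affine in $y$, the block $\mu$ contributes $\sum_k\langle g_k,\mu_{k+1}-\mu_k\rangle$ to $R$. Split

$$
\rho g_k=(v_k-v_{k-1})+(v_{k-1}-\mu_k)+\theta_k\mu_k .
$$

Because $\mu_k=\mathcal P(v_{k-1})$, the middle term has a nonpositive inner product with $\mu_{k+1}-\mu_k$ by (3). Thus

$$
\rho\langle g_k,\mu_{k+1}-\mu_k\rangle\le\delta_k^2+\frac{\theta_k}2\big(\|\mu_{k+1}\|^2-\|\mu_k\|^2\big).
$$

Since $\theta_k$ decreases, summation by parts bounds the sum of the last terms by $\frac12\max_k\|\mu_k\|^2\le C$. So the block contributes at most $\|\delta\|^2/\rho+C$ to $R$. Summing (A.3) over the dual blocks proves the first claim.

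Inequality (A.3) also gives $\sum_{t\in I}\|\Delta y^t\|^2\le Cn^{1/3}(X^2+1)$. By Cauchy–Schwarz,

$$
D^2\le(2\tau+1)^2\sum_{s=n-\tau}^{2n-1+\tau}\|\Delta u^s\|^2 .
$$

Each of the $2\tau$ terms with $s\notin I$ is at most $C$, and the second claim follows. ∎

**Lemma 2** (Primal descent). *Let $E=\sum_{t\in I}\sum_b\|\Delta b^t\|^2/\eta_b^t$. If (a) holds and $n$ exceeds a suitable constant, then $E\le Cn^{1/3}$ and $D^2\le Cn^{1/3}$.*

***Proof of Lemma 2.*** If step $t\in I$ updates $b$ with the gradient at a point $\hat u$, then (3) gives

$$
\langle\nabla_bL_p(\hat u),\Delta b^t\rangle\le-\|\Delta b^t\|^2/\eta_b^t .
$$

By the mean value theorem, $L_p(x^{t+1},y^t)-L_p(u^t)=\sum_b\langle\nabla_bL_p(\bar u),\Delta b^t\rangle$ for some $\bar u$ between $u^t$ and $(x^{t+1},y^t)$. By (A.2), $\|\bar u-\hat u\|\le2D_t$. Therefore

$$
L_p(x^{t+1},y^t)-L_p(u^t)\le\sum_b\Big(-\frac{\|\Delta b^t\|^2}{\eta_b^t}+2LD_t\|\Delta b^t\|\Big).
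$$

Sum over $t\in I$ and add $R$ to both sides. The left side becomes $L_p(u^{2n})-L_p(u^n)\ge-C$. Cauchy–Schwarz and Lemma 1 now give

$$
E\le C+R+CDX\le n^{1/3}\big(\tfrac32KX^2+C\big)+Cn^{1/6}(X^2+1).
$$

Since $K\ge N\rho_2$, the last coefficient $Cn^{1/6}$ is at most $\frac14Kn^{1/3}$ once $n$ exceeds a constant. Moreover, (a) and (A.1) give $E\ge2Kn^{1/3}X^2$. Hence

$$
E\le\tfrac74Kn^{1/3}X^2+Cn^{1/3}\le\tfrac78E+Cn^{1/3}.
$$

Thus $E\le Cn^{1/3}$ and $X\le C$. The bound on $D^2$ follows from Lemma 1. ∎

***Proof of Theorem 1.*** Let $n$ be as in the theorem and suppose that $T(\varepsilon)\ge2n$. Then $n\ge T_1+\tau$ and the floor condition holds for $t<2n$, so the preceding estimates apply. By the choice of $n$,

$$
n^{1/3}>\frac{C_*}{\varepsilon\underline c}. \tag{A.4}
$$

Also $\underline c\le\varepsilon<\|\nabla G^0\|\le C$. Taking $C_*$ large therefore makes $n$ exceed any prescribed constant.

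*Case (a).* We may assume that $n\ge2\tau$ and that Lemma 2 applies. Let $n\le t\le2n-\tau$. For each block, let $s\ge t$ be the first step that updates it, so that $s<t+\tau$ and $s\in I$. The block has the same value and the same step-size at $s$ as at $t$. Comparing its update with Definition 1, and using nonexpansiveness and (A.2), we get

$$
\|(\nabla G^t)_b\|\le\frac{\|\Delta b^s\|}{\eta_b^s}+LD_t,\qquad
\|(\nabla G^t)_\mu\|\le\frac{\|\Delta\mu^s\|}{\rho_\mu}+LD_t+c_\mu^s\|\mu^t\| .
$$

Here $\|\Delta\mu^s\|\le D_t$. The terms $c_\mu^s\|\mu^t\|$ form a vector of norm at most

$$
n^{-1/6}\Big(\frac{M\sigma_1^2}{\rho_1^2}+\frac{N\sigma_2^2}{\rho_2^2}\Big)^{1/2}\le\frac\varepsilon2,
$$

because $n$ is at least the first entry of (2). Since $\|\nabla G^t\|>\varepsilon$, it follows that

$$
\frac{\varepsilon^2}4\le CD_t^2+2\sum_b\frac{\|\Delta b^s\|^2}{(\eta_b^s)^2},\qquad s=s(b,t).
$$

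Sum this over the at least $n/2$ values of $t$. Each pair $(b,s)$ occurs at most $\tau$ times, so (A.1) and Lemma 2 give

$$
\frac{n\varepsilon^2}8\le CD^2+\frac{2\tau E}{\underline\eta}\le\frac{Cn^{1/3}}{\underline c^2}.
$$

Hence $n^{1/3}\le C/(\varepsilon\underline c)$, which contradicts (A.4) when $C_*$ is large.

*Case (b).* The gradients are bounded, so (A.1) gives $\|\Delta x^t\|\le Cn^{-1/3}$ on $I$, and $X^2\le Cn^{1/3}$. Assumption 2 and Lemma 1 yield

$$
n\vartheta\le D^2\le Cn^{2/3}.
$$

Hence $n\le(C/\vartheta)^3$, which is false when $C_*$ is large in terms of $\vartheta$. ∎

***Proof of Corollary 1.*** The floors are admissible for $\nu\ge2\sqrt{M+N}$, and $d=C_*\nu$. For $\varepsilon\le1$ this gives $2n\le C'\nu^3\varepsilon^{-6}$, where $C'$ may depend on $T_1$ but not on $\nu$ or $\varepsilon$. The floor condition holds whenever $t+1\le\nu^6\varepsilon^{-6}/\max\{\rho_1,\rho_2\}^6$. It therefore holds for all $t<2n$ once $\nu^3\ge C'\max\{\rho_1,\rho_2\}^6$, and Theorem 1(a) applies. ∎

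## B Explanation about Constants

This appendix compares Theorem 1 with the statement in [1]. Nothing in it is used in the proofs.

**The constant $d$.** In the notation of [1],

$$
d=4\Big(d_6+\frac{\rho_2(N-S)L^2}2\Big)^2\big(\bar d+k_d(\tau-1)\big)\,d_5 .
$$

The factor $d_5$ defined in its appendix is at least of order $\underline\eta^{-2}$, that is, of order $\underline c^{-4}$. Our $d$ is of order $\varepsilon/\underline c$.

This improvement is what makes Corollary 1 possible. If one simply assumes the floor condition until termination, then $T(\varepsilon)\le(\rho_2\underline c_2)^{-6}$ is immediate. That is already a bound of the form (2), with $d=\varepsilon^2/(\rho_2\underline c_2)^2$, for every $\gamma$ and without $\vartheta$. However, it presupposes that the algorithm stops before the floors are reached. Because our $d$ is only linear in $\varepsilon/\underline c$, we can prove that it does.

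**The constant $\gamma$.** The theorem in [1] leaves $\gamma$ unspecified. Its proof takes $\gamma>2$ large enough that, in particular,

$$
4(\gamma-2)L^2(\rho_1+N\rho_2)+\tfrac12\rho_2(N-S)L^2\ge\tfrac32\tau k_1NL^2 .
$$

For $m\ge1$ this implies

$$
2\gamma L^2(m\rho_1+N\rho_2)\ge m\rho_1L^2+N\rho_2+\tfrac34\tau k_1NL^2 .
$$

So (a) holds whenever $\rho_2\le\frac34k_1L^2$. Since $L^2\ge2$, this includes all $k_1\ge1$ and $\rho_2\le2/L$, and Assumption 2 remains true when $k_1$ is increased. Every other choice of parameters is covered by (b).

**The dual step-sizes.** The theorem in [1] requires, among other things, $\rho_i\le2/(L+2c_i^0)$. Since $c_i^0=1/\rho_i$, this inequality cannot hold as printed. Theorem 1 allows all $\rho_1,\rho_2>0$, so it applies however that requirement is amended.
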